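# Low-degree rates for the size of a planted signal via harmonic measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can we count the vertices of a planted signal that we cannot locate, if the signal is not homogeneous? We observe an $n\times n$ binary matrix hiding an unknown number of disjoint blocks. Their total expected size is of order $k$, with $n^{1/2+\epsilon}\le k\le n^{1-\epsilon}$. Their signal-to-noise ratios are unknown points of a known interval $[a,b]$, with $0<a<b<e^{-1/2}$, which is below the recovery threshold. For all degrees between $C\log n$ and $k^2/(n\log^5n)$, we prove that the minimax relative error of polynomial estimators of the total size has exact order
$$\big(\sqrt n\,\log^{5/4}n\,/\,k\big)^{\gamma}.$$
The exponent $\gamma$ is the probability that a planar Brownian motion started at the origin reaches the circle of radius $e^{-1/2}$ without touching $[a,b]$. A randomized polynomial-time algorithm attains this rate, whereas exhaustive search attains $k^{-1/2}$. When the interval is scaled towards zero, we find a staircase of thresholds between detection and recovery, and the exact limiting error on each step.

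**Contents.** 1 Introduction · 2 Low-degree method (for unfamiliar readers) · 3 Main result · 4 More details on tree counts · 5 Construction and properties of the extremal polynomial · 6 Bounding the advantage: proof of the main theorem · References · A Computing the estimator · B The unconstrained estimator

## 1 Introduction

Many planted models have a regime in which efficient algorithms notice the signal but appear unable to find it. Giancola (2025) explores this regime for the planted sub-matrix model through *complex testing*, where both hypotheses carry a signal. One of the tests considered there compares a block of size $k$ with a block of size $k+\zeta$, both of the same known strength $\lambda$.

Knowing $\lambda$ matters a great deal for that test. The sum of the entries estimates $\lambda k^2$, and one solves for $k$. If the planted vertices form several blocks of unknown sizes and strengths, the sum no longer says how many they are. We ask what can still be learned about the size.

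**Problem 1.1** (Size testing). *Find the smallest $\zeta$ for which total size $k$ can be told from total size $k+\zeta$, when the division of the signal into blocks is unknown.*

**Problem 1.2** (Size estimation). *In the same setting, find the smallest relative error with which the total size can be estimated.*

We solve both problems up to constant factors for low-degree polynomials, in the regime of assumption 3.1. The answer is a power law whose **exponent varies continuously with the range of signal-to-noise ratios**.

**DOCUMENT STRUCTURE** Subsections 1.I and 1.II give the model and the literature. Section 2 collects the low-degree tools, and section 3 states the results and the two ideas behind them. Section 4 analyzes tree counts, section 5 solves an extremal problem for univariate polynomials, and section 6 completes the proofs. The appendices treat computation and exhaustive search.

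**NOTATION** The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change between lines. We write $\asymp$ for equality up to such constants. A graph $G$ is a set of edges on $[n]$, with $|G|$ edges and set $V(G)$ of non-isolated vertices. We put $Y^G=\prod_{\{i,i'\}\in G}Y_{ii'}$. Throughout, $n$ is large enough.

### 1.I Contribution

A parameter is a list $\theta=(k_\ell,\lambda_\ell)_{\ell\in[M]}$ of arbitrary length, with real $k_\ell>0$, $\sum_\ell k_\ell<n$ and $\lambda_\ell\in(0,1]$. The latent labels $z_1,\dots,z_n$ are i.i.d. Each equals $\ell\in[M]$ with probability $\rho_\ell=k_\ell/n$, and equals $0$ otherwise. Given the labels, the entries $Y_{ii'}\in\{-1,1\}$ for $i<i'$ are independent, with
$$\mathbb E_\theta[Y_{ii'}\mid z]=\begin{cases}\lambda_\ell&\text{if }z_i=z_{i'}=\ell\ge1,\\0&\text{otherwise.}\end{cases}\tag{1.3}$$
The case $M=1$ is the model of Giancola (2025). The **size** of the signal and the **signal-to-noise ratio** (SNR) of block $\ell$ are
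$$|\theta|=\sum_\ell k_\ell,\qquad x_\ell=\frac{\lambda_\ell k_\ell}{\sqrt n}.\tag{1.4}$$

**Definition 1.5** (Class and risk). The class $\Theta(k;a,b)$ consists of all $\theta$ with $k\le|\theta|\le(b/a)k$ and $x_\ell\in[a,b]$ for every $\ell$. The risk of an estimator $\hat k$ over a class $\Theta$ is
$$\sup_{\theta\in\Theta}\Big(\mathbb E_\theta\big[(\hat k/|\theta|-1)^2\big]\Big)^{1/2}.$$

The restriction on $|\theta|$ is mild. The expected sum of the entries is proportional to $\sum_\ell k_\ell x_\ell$, which already determines $|\theta|$ within a factor $b/a$.

**Definition 1.6** (Advantage). With the supremum taken over nonzero polynomials of degree at most $D$,
$$\mathrm{Adv}_{(\le D)}(\theta,\theta')=\sup_g\frac{\mathbb E_{\theta'}[g(Y)]}{\sqrt{\mathbb E_\theta[g(Y)^2]}}.$$

**Definition 1.7** (Escape probability). Let $R=e^{-1/2}$ and $K=[a,b]\subset(0,R)$, and let $\Omega=\{w\in\mathbb C:|w|<R\}\setminus K$. Let $u(w)$ be the probability that planar Brownian motion started at $w$ leaves $\Omega$ through the circle. Equivalently, $u$ is harmonic in $\Omega$ with boundary values $1$ on the circle and $0$ on $K$. We set $\gamma=u(0)\in(0,1)$.

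**THIS WORK** Under assumption 3.1, we show that $\gamma$ is the exponent of both problems. The upper bound comes from a weighted count of all trees up to logarithmic size. The lower bound is unconditional for polynomials, up to a degree that is a power of $n$. The two bounds agree, including the power of the logarithm.

### 1.II Related work

**COMPLEX TESTING** Giancola (2025) and Carpentier, Giancola, Giraud, and Verzelen (2025) study perturbations of a known model through an almost orthonormal basis, with poly-logarithmic losses. For one block, $x=e^{-1/2}$ is the sharp low-degree threshold for recovery (Sohn and Wein 2025). In the Gaussian model, message passing succeeds above it (Hajek, Wu, and Xu 2018).

Rush et al. (2022) test between different numbers of blocks. Skeja et al. (2026), the closest earlier work, find the sharp threshold for that test. Their hypotheses have equal total size and a common SNR, so trees have equal means and unicyclic graphs carry the signal. In our main lower bound the roles are reversed. Bresler and Jiang (2023) locate a threshold between detection and recovery by matching the mean edge density. Its scale is that of the second step of our staircase.

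To our knowledge, no rate was known for the size of a heterogeneous signal in this regime, and harmonic measure has not appeared before as a low-degree exponent.

**BORROWED TOOLS** Proposition 6.1 applies the extended-space Bessel argument of Sohn and Wein (2025), which Skeja et al. (2026) adapted to testing, to the basis of Giancola (2025). We claim no novelty for that step. We evaluate tree counts by color coding (Alon, Yuster, and Zwick 1995), as Hopkins and Steurer (2017) and Mao, Wu, Xu, and Yu (2024) do for related statistics.

The duality between linear estimators and two-point bounds goes back to Donoho and Liu (1991). Polyanskiy, Suresh, and Wu (2017) and Polyanskiy and Wu (2019) combine it with complex analysis to obtain continuously varying *information-theoretic* exponents. Moment matching and Chebyshev polynomials are standard for estimating support size and sparsity (Wu and Yang 2019; Carpentier and Verzelen 2019). The role of harmonic measure in the stability of analytic continuation is classical (see Trefethen 2020). In our problem the analytic continuation is forced by the restriction on the degree, and exhaustive search avoids it (proposition 3.6).

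## 2 Low-degree method (for unfamiliar readers)

The method uses polynomials of degree $O(\log n)$ as a proxy for efficient algorithms (Wein 2025). General forms of this correspondence are false (Buhai et al. 2025; Mao 2026). Our lower bounds are therefore theorems about polynomials, and only evidence about other algorithms.

A bound on the advantage limits estimation as well as testing, by the Hammersley–Chapman–Robbins argument.

**Lemma 2.1.** *Let $\theta,\theta'\in\Theta$ with $|\theta'|\ge|\theta|$, and put $\chi^2=\mathrm{Adv}_{(\le D)}(\theta,\theta')^2-1$. Every polynomial $g$ of degree at most $D$ satisfies $|\mathbb E_{\theta'}g-\mathbb E_\theta g|\le\chi\sqrt{\mathrm{Var}_\theta\, g}$. Its risk over $\Theta$ is at least*
$$\frac{|\theta'|-|\theta|}{|\theta'|+(1+\chi)|\theta|}.$$

*Proof.* Let $\Delta$ be the difference of the means and $V=\mathrm{Var}_\theta\,g$. If $\Delta\ne0$, definition 1.6 applied to $\pm(g-\mathbb E_\theta g+V/\Delta)$ gives $1+\Delta^2/V\le1+\chi^2$. If the risk is $r$, the two biases are at most $r|\theta|$ and $r|\theta'|$, and $\sqrt V\le r|\theta|$. Hence $|\theta'|-|\theta|\le r|\theta|+r|\theta'|+\chi r|\theta|$. □

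In particular, an advantage of $1+o(1)$ means that no polynomial weakly separates the two laws.

Monomials of vertex-disjoint graphs are independent. For a connected graph $F$, equation 1.3 gives
$$m_F(\theta):=\mathbb E_\theta[Y^F]=\sum_\ell\lambda_\ell^{|F|}\rho_\ell^{|V(F)|}\ge0.\tag{2.2}$$

**Definition 2.3** (Corrected monomials; Giancola 2025, def. 5.11). Put $\overline P_G=\prod_F\big(Y^F-m_F(\theta)\big)$, where $F$ runs over the connected components of $G$, and put $\overline P_\varnothing=1$.

Each $\overline P_G$ is $Y^G$ plus terms of lower degree. Those with $|G|\le D$ therefore form a basis of the polynomials of degree at most $D$ on the hypercube.

## 3 Main result

**Assumption 3.1.** *The numbers $0<a<b<e^{-1/2}$ and $\epsilon>0$ are fixed, and*
$$n^{1/2+\epsilon}\le k\le n^{1-\epsilon},\qquad D\le\frac{k^2}{n\log^5n}.$$

We write
$$N=\frac{k}{\sqrt n},\qquad\psi=\Big(\frac{\log^{5/4}n}{N}\Big)^{\gamma}.\tag{3.2}$$
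Note that $\log N\asymp\log n$.

**Theorem 3.3.** *Let assumption 3.1 hold, and let $\Theta=\Theta(k;a,b)$.*

1. *Some polynomial of degree at most $C\log n$ has risk at most $C\psi$ over $\Theta$. So does a randomized polynomial-time algorithm.*
2. *For every $0\le\zeta\le ck\psi$ there are $\theta,\theta'\in\Theta$ with $|\theta|=k$, $|\theta'|=k+\zeta$ and*
$$\mathrm{Adv}_{(\le D)}(\theta,\theta')^2\le\exp\Big(\frac{C\zeta^2}{k^2\psi^2}+o(1)\Big).$$
3. *Every polynomial of degree at most $D$ has risk at least $c\psi$ over $\Theta$.*

**Remark 3.4** (Interpretation). Claims #1 and #3 answer problem 1.2. The threshold for problem 1.1 is $\zeta\asymp k\psi$. When $\zeta\gg k\psi$, thresholding the estimator gives vanishing error, uniformly over the class. When $\zeta\ll k\psi$, some pair of hypotheses has advantage $1+o(1)$.

Giancola (2025) works with a vanishing SNR. There the answer takes a different form. Let $\mathrm{Ch}_J$ be the Chebyshev polynomial of the first kind of degree $J$.

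**Theorem 3.5** (Weak signals). *Let assumption 3.1 hold and fix an integer $J\ge1$. Suppose that $\sigma=\sigma_n>0$ satisfies $N\sigma^J\to\infty$ and $N\sigma^{J+1}\to0$, and that $D\ge J$. Then the minimal risk over $\Theta(k;\sigma a,\sigma b)$ among polynomials of degree at most $D$ converges to*
$$1\Big/\mathrm{Ch}_J\Big(\frac{b+a}{b-a}\Big).$$
*A polynomial of degree $J$ attains this limit.*

### 3.I Discussion

**THE GAP** The rate of theorem 3.3 is not information-theoretic. We prove the following in appendix B.

**Proposition 3.6.** *Under assumption 3.1, exhaustive search has risk at most $2/\sqrt k$ over $\Theta(k;a,b)$.*

There are thus three polynomially separated scales, $k^{-1/2}\ll N^{-1}\ll\psi$. The middle one is what the global sum achieves for a single block of known strength and constant SNR. In general that statistic works once $\zeta\lambda k/n\to\infty$, which agrees with assumption 6.34 of Giancola (2025). The more permissive condition on $\zeta$ in assumption 3.7 there appears to be a slip. We use none of the theorems of that paper.

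**THE EXPONENT** Let $Q(w)=(w-a)(w-b)(1-eaw)(1-ebw)$. Then
$$\gamma=\int_0^a\frac{dx}{\sqrt{Q(x)}}\Big/\int_{-R}^a\frac{dx}{\sqrt{Q(x)}}.\tag{3.7}$$
Indeed, $\sqrt Q$ is single-valued in $\Omega$. The form $dw/\sqrt Q$ is purely imaginary along $K$. It is also purely imaginary along the circle, where $Q(w)=e^2w^2|w-a|^2|w-b|^2$. So $\mathrm{Re}\int_a^wQ^{-1/2}$ is a constant multiple of $u$, which gives (3.7).

For example, $\gamma\approx0.73$ for $[a,b]=[1/4,1/2]$. We have $\gamma\to1$ as $b\downarrow a$, and $\gamma\to0$ as $a\downarrow0$.

**THE STAIRCASE** The steps of theorem 3.5 occur at $N\sigma^J\asymp1$. Write $\sigma=\lambda k/\sqrt n$. The first step is the detection threshold $\lambda k^2\asymp n$, and the second is $\lambda^2k^3\asymp n^{3/2}$. On the scale of exponents, the steps accumulate at the recovery threshold. On none of them can a polynomial of degree at most $D$ estimate the size consistently.

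### 3.II First idea: trees measure moments

By Cayley's formula, the number of trees with $j$ edges and vertices in $[n]$ is $n_j=n(n-1)\cdots(n-j)\,t_j$, where
$$t_j=\frac{(j+1)^{j-1}}{(j+1)!}\asymp R^{-2j}j^{-5/2},\qquad t_j\le e^j\qquad(j\ge1).\tag{3.8}$$
Summing over these trees and using equation 2.2, we obtain unbiased estimators of the moments of the SNRs:
$$S_j=\frac{n^{1+j/2}}{n_j}\sum_{T\text{ tree},\ |T|=j}Y^T,\qquad\mathbb E_\theta S_j=\mu_j(\theta):=\sum_\ell k_\ell x_\ell^j.\tag{3.9}$$
The size is the missing moment $\mu_0$. For a real polynomial $f(w)=\sum_jf_jw^j$, put
$$\hat k_f=-\sum_{j\ge1}f_jS_j,\qquad\|f\|_*^2=\sum_{j\ge1}\frac{f_j^2}{t_j}.$$

**Proposition 3.10.** *Let assumption 3.1 hold and $0<\sigma\le1$. If $f(0)=1$ and $\deg f=O(\log n)$, then the risk of $\hat k_f$ over $\Theta(k;\sigma a,\sigma b)$ is at most*
$$\max_{[\sigma a,\sigma b]}|f|+2\|f\|_*/N.$$

### 3.III Second idea: analytic continuation

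Write $\|f\|_K=\max_K|f|$. Proposition 3.10 leads to the extremal problem
$$\Phi(N)=\inf\big\{\|f\|_K+\|f\|_*/N:\ f\in\mathbb R[w],\ f(0)=1\big\}.\tag{3.11}$$
By equation 3.8, $\|f\|_*$ is equivalent to a Sobolev seminorm of order $5/4$ on the circle of radius $R$. So we are asking how well the value at $0$ of a function analytic in that disc is controlled by its values on $K$.

**Proposition 3.12.** *For large $N$ we have $\Phi(N)\asymp(\log^{5/4}N/N)^\gamma$. A polynomial of degree at most $C\log N$ attains this order.*

The dual of problem 3.11 will supply the hard pair of hypotheses.

## 4 More details on tree counts

We prove proposition 3.10. Put $\bar\rho=bk/(an)$, so that $1/n\le\bar\rho\le Cn^{-\epsilon}$. We use only that $\sum_\ell\rho_\ell\le\bar\rho$, $\lambda_\ell\le1$ and $\lambda_\ell\rho_\ell\le b/\sqrt n$.

Let $T\ne T'$ be trees that share a vertex, with $j,j'\le J$ edges. Define
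$$W=V(T)\cap V(T'),\quad A=V(T)\setminus W,\quad A'=V(T')\setminus W,\quad B=W\cap V(T\triangle T').$$
Let $v,p,p',r$ be the respective cardinalities. Then $p=j+1-v$, $p'=j'+1-v$ and $V(T\triangle T')=A\cup A'\cup B$.

**Lemma 4.1.** *We have $r\ge1$ and $|\mathrm{Cov}_\theta(Y^T,Y^{T'})|\le\bar\rho^{\,r}(b/\sqrt n)^{p+p'}$.*

*Proof.* **(joint moment)** Root both trees at a shared vertex. Assign to each vertex of $A$ its parent edge in $T$, and to each vertex of $A'$ its parent edge in $T'$. These edges are distinct and belong to $T\triangle T'$. Following them from any vertex of $A\cup A'$, we reach $B$.

Let $F$ be a component of $T\triangle T'$, with $p_F$ vertices in $A\cup A'$ and $r_F$ vertices in $B$. We have just shown that $|F|\ge p_F$ and $r_F\ge1$. In particular $r\ge1$. By equation 2.2,
$$m_F\le\sum_\ell(\lambda_\ell\rho_\ell)^{p_F}\rho_\ell^{r_F}\le(b/\sqrt n)^{p_F}\bar\rho^{\,r_F}.$$
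Multiplying over components shows that $\mathbb E[Y^TY^{T'}]=\mathbb E[Y^{T\triangle T'}]$ obeys the stated bound.

**(product of means)** We have $m_Tm_{T'}\le\bar\rho^{\,2}(b/\sqrt n)^{j+j'}$. Since $j+j'\ge p+p'+2(r-1)$ and $b^2/n\le\bar\rho$, this obeys the same bound. Both quantities are nonnegative, so their difference obeys it too. □

**Lemma 4.2.** *For given $j,j',v,r$, the number of pairs $(T,T')$ is at most*
$$(en)^{v+p+p'}e^{3+2r}(J+2)^{3r}.$$

*Proof.* There are $(s+1)^{s-1}$ rooted forests on $s$ labelled vertices, and hence at most that many forests. We also use $y^s/s!\le e^y$.

- The set $W$ and the forest $T\cap T'$ on it have at most $\frac{n^v}{v!}(v+1)^{v-1}\le n^ve^{v+1}$ choices.
- The set $B\subseteq W$ has at most $(J+2)^r$ choices.
- The set $A$ and the forest $T\setminus T'$ on $A\cup B$ have at most $\frac{n^p}{p!}(p+r+1)^{p+r-1}\le n^pe^{p+r+1}(J+2)^r$ choices.
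- The same bound, with $p'$, holds for $A'$ and $T'\setminus T$.

These data determine the pair. □

*Proof of proposition 3.10.* Let $J=\deg f$ and $Z_j=n_j^{-1/2}\sum_{|T|=j}Y^T$. In the covariance matrix of $(Z_j)_{j\le J}$, vertex-disjoint pairs of trees contribute nothing. Pairs with $T=T'$ contribute a diagonal matrix with entries in $[0,1]$.

For the remaining pairs, we have $v+(p+p')/2=(j+j'+2)/2$, so
$$(en)^{v+p+p'}(b/\sqrt n)^{p+p'}=(en)^{(j+j'+2)/2}(\sqrt e\,b)^{p+p'}\le(en)^{(j+j'+2)/2}.$$
Combine lemmas 4.1 and 4.2, and sum over $v\le J+1$ and $r\ge1$. Since $J^3\bar\rho\to0$, the total is at most $CJ^4\bar\rho\,(en)^{(j+j'+2)/2}$.

Equation 3.8 gives $n_j\ge cJ^{-5/2}(en)^{j+1}$. These pairs therefore contribute at most $CJ^7\bar\rho$ in absolute value to each entry, and the covariance matrix has norm at most $1+CJ^8\bar\rho=1+o(1)$. Also $S_j=(1+o(1))\sqrt{n/t_j}\,Z_j$, uniformly in $j\le J$. Hence
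$$\mathrm{Var}_\theta(\hat k_f)\le2n\|f\|_*^2.\tag{4.3}$$
Finally, $f(0)=1$ gives $\mathbb E_\theta\hat k_f-|\theta|=-\sum_\ell k_\ell f(x_\ell)$. Dividing the bias and the standard deviation by $|\theta|\ge k$ proves the claim. □

## 5 Construction and properties of the extremal polynomial

We prove proposition 3.12 and then dualize it. For $f$ analytic in the disc of radius $R$, write $\|f\|_2^2=\sum_{j\ge0}|f_j|^2R^{2j}$. For a polynomial, this is the mean of $|f|^2$ on the circle.

### 5.I The upper bound

**(#1 conformal map)** The domain $\Omega$ is doubly connected, and neither boundary component is a point. So for some $q\in(0,1)$ there is a conformal map $\varphi$ from $\Omega$ onto the annulus with radii $q$ and $1$, such that $|\varphi|\to1$ at the circle and $|\varphi|\to q$ at $K$. It is unique up to rotation (Ahlfors 1979, ch. 6).

By uniqueness, we may rotate $\varphi$ so that $\varphi(\bar w)=\overline{\varphi(w)}$. The maximum principle gives $u=\log(|\varphi|/q)/\log(1/q)$. Thus $\varphi(0)$ is real and $|\varphi(0)|=q^{1-\gamma}$.

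**(#2 closing the slit)** For an integer $m\ge1$, set
$$h=\varphi^m+(q^2/\varphi)^m.$$
Then $|h|\le2$ on $\Omega$. By the reflection principle, $\varphi$ has continuous limits $\varphi_\pm$ on the two sides of $(a,b)$. They satisfy $\varphi_-=\overline{\varphi_+}=q^2/\varphi_+$, so $h$ has the same limit $\varphi_+^m+\varphi_-^m$ from both sides.

By Morera's theorem, $h$ extends analytically across $(a,b)$. The endpoints are removable because $h$ is bounded. So $h$ is analytic in the whole disc, has real Taylor coefficients, and satisfies
$$\|h\|_K\le2q^m,\qquad\|h\|_2\le2,\qquad|h(0)|\ge q^{m(1-\gamma)}.$$
The last bound holds because the two terms of $h(0)$ have the same sign.

**(#3 truncation)** Truncate the Taylor series of $h$ at degree $J=\lceil m\log(1/q)/\log(R/b)\rceil$. On $K$, the error is at most $\sum_{j>J}2(b/R)^j\le Cq^m$. Let $f$ be the truncation divided by $h(0)$. Then $f(0)=1$, and by equation 3.8,
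$$\|f\|_K\le Cq^{m\gamma},\qquad\|f\|_*\le CJ^{5/4}q^{-m(1-\gamma)}.$$
Put $\xi=\log^{5/4}N/N$ and take the least $m$ with $q^m\le\xi$. Then $q^m\asymp\xi$ and $J\le C\log N$. Both $\|f\|_K$ and $\|f\|_*/N$ are at most $C\xi^\gamma$.

### 5.II The lower bound

Let $f$ be a real polynomial with $f(0)=1$. Put $\delta=\|f\|_K$, and note that $\|f\|_2\ge1$.

**(#1 two constants)** Let $\omega_w$ be the exit law from $\Omega$ of Brownian motion started at $w$. Subharmonicity gives $\log|f(w)|\le\int\log|f|\,d\omega_w$.

The restriction of $\omega_w$ to the circle has mass $u=u(w)$ and is dominated by the exit law from the full disc. Its density with respect to the uniform law is therefore at most $P_w=(R+|w|)/(R-|w|)$. By Jensen's inequality, the circle contributes at most $\frac u2\log(P_w\|f\|_2^2/u)$ to the integral. Since $u^{-u/2}\le2$,
$$|f(w)|\le2\sqrt{P_w}\;\delta^{1-u(w)}\|f\|_2^{u(w)}.\tag{5.1}$$

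**(#2 the mass lies at high degrees)** If $\delta>N^{-\gamma/2}$, the desired bound is immediate. So assume $\delta\le N^{-\gamma/2}$.

Let $R'=(b+R)/2$. On $|w|=R'$ we have $u\le1-c_0$ for some $c_0>0$, so equation 5.1 gives $|f(w)|\le C\|f\|_2N^{-\gamma c_0/2}$. Take $L=\gamma c_0\log N/(4\log(R/R'))$. Parseval's identity on that circle yields, for large $N$,
$$\sum_{j\le L}f_j^2R^{2j}\le C(R/R')^{2L}N^{-\gamma c_0}\|f\|_2^2\le\tfrac12\|f\|_2^2.$$
At least half of $\|f\|_2^2$ thus comes from degrees above $L$. Equation 3.8 gives $\|f\|_*\ge c\,(\log N)^{5/4}\|f\|_2$.

**(#3 conclusion)** Equation 5.1 at $w=0$ reads $\delta^{1-\gamma}\|f\|_2^\gamma\ge1/2$. Therefore
$$\delta+\|f\|_*/N\ \ge\ \delta^{1-\gamma}\big(c\,\xi\|f\|_2\big)^\gamma\ \ge\ c\,\xi^\gamma.$$
This completes the proof of proposition 3.12. □

### 5.III The dual weights

**Lemma 5.2.** *Let $J\ge1$ and $M=2J^2+1$. Let $a=x_1<\dots<x_M=b$ be equally spaced. There is $\nu\in\mathbb R^M$ such that*
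$$\|\nu\|_1\le1,\qquad\sum_\ell\nu_\ell=\frac{\Phi(N)}2,\qquad\sum_{j=1}^Jt_j\Big(\sum_\ell\nu_\ell x_\ell^j\Big)^2\le\frac1{N^2}.$$

*Proof.* Let $f$ be real with degree at most $J$. Markov's inequality for polynomials gives $\|f'\|_K\le2J^2\|f\|_K/(b-a)$. Every point of $K$ is within $(b-a)/(4J^2)$ of the grid, so $\|f\|_K\le2\max_\ell|f(x_\ell)|$. By homogeneity in equation 3.11,
$$\tfrac12\Phi(N)|f(0)|\le\max_\ell|f(x_\ell)|+\|f\|_*/N.$$
Apply the Hahn–Banach theorem in $\mathbb R^M\times\mathbb R^J$, with norm $\|\cdot\|_\infty+\|\cdot\|_2$. It provides $\nu$ and $\eta$ with $\|\nu\|_1\le1$ and $\sum_j\eta_j^2\le1$ such that, for all these $f$,
$$\tfrac12\Phi(N)f(0)=\sum_\ell\nu_\ell f(x_\ell)+\sum_{j=1}^J\frac{\eta_jf_j}{N\sqrt{t_j}}.$$
Take $f=1$, and then $f=w^j$ for $1\le j\le J$. □

## 6 Bounding the advantage: proof of the main theorem

We must show that no polynomial improves on the tree counts. Write $\rho=|\theta|/n$.

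**Proposition 6.1.** *For all $\theta,\theta'$ and $D$,*
$$\log\mathrm{Adv}_{(\le D)}(\theta,\theta')^2\le\sum_{F\text{ connected},\ 1\le|F|\le D}\frac{(m_F(\theta')-m_F(\theta))^2}{(1-\rho)^{|V(F)|}}.$$

*Proof.* **(#1 an orthonormal family)** For a graph $H$, let $E_H$ be the event that $z_i=0$ for all $i\in V(H)$. Put
$$U_H=(1-\rho)^{-|V(H)|/2}\,Y^H\,\mathbb 1_{E_H}.$$
Given $E_H$, the entries with an endpoint in $V(H)$ are independent symmetric signs, and they are independent of all other entries. Hence the $U_H$ are orthonormal under $\theta$.

**(#2 duality with the basis)** We claim that $\mathbb E_\theta[\overline P_GY^H\mid E_H]=\mathbb 1\{G=H\}$. If $H\not\subseteq G$, some symmetric sign appears exactly once, and the expectation vanishes. If $H\subseteq G$, the expectation is the product over the components $F$ of $G$ of
$$\mathbb E_\theta\big[(Y^F-m_F)Y^{H\cap F}\mid E_{H\cap F}\big].$$
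There are three cases.

- If $H\cap F=\varnothing$, the factor is $0$ by centering.
- If $H\cap F=F$, the factor is $1$.
- Otherwise, by connectedness, some edge of $F\setminus H$ touches $V(H\cap F)$. Then both $Y^{F\setminus H}$ and $Y^{H\cap F}$ have conditional mean zero, and the factor is $0$.

This proves the claim.

**(#3 conclusion)** For $g=\sum_{|G|\le D}\alpha_G\overline P_G$, Bessel's inequality now gives
$$\mathbb E_\theta g^2\ge\sum_G\alpha_G^2(1-\rho)^{|V(G)|}.$$
By independence of components, $\mathbb E_{\theta'}\overline P_G=\prod_F(m_F(\theta')-m_F(\theta))$. Let $s_F$ be the summand in the statement. Cauchy–Schwarz gives
$$\mathrm{Adv}^2\le\sum_{|G|\le D}\ \prod_{F\text{ component of }G}s_F\le\prod_F(1+s_F)\le\exp\sum_Fs_F.\qquad\square$$

### 6.I Graphs with cycles

**Corollary 6.2.** *Let assumption 3.1 hold. Suppose that $\theta$ and $\theta'$ have size at most $(b/a)k$, all SNRs at most $b$, and all strengths $\lambda_\ell$ at most $\Lambda$, where $\Lambda^2D\to0$. Then*
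$$\log\mathrm{Adv}_{(\le D)}(\theta,\theta')^2\le\frac1n\sum_{j=1}^D\frac{t_j\,(\mu_j(\theta')-\mu_j(\theta))^2}{(1-\rho)^{j+1}}+CN^2\Lambda^{2d_0}.$$
*Here $d_0=1$ in general, and $d_0=2$ if $\theta$ and $\theta'$ have the same list of SNRs.*

*Proof.* Consider connected graphs with $j+1$ vertices and $j+d$ edges. Choosing a spanning tree and $d$ further edges shows that there are at most $n^{j+1}t_j\big((j+1)^2/2\big)^d/d!$ of them. Each satisfies
$$m_F=n^{-1-j/2}\sum_\ell k_\ell x_\ell^j\lambda_\ell^d.$$
The terms with $d=0$ in proposition 6.1 are bounded by the displayed sum. For $d=1$ we have $\sum_\ell k_\ell x_\ell^j\lambda_\ell=\sqrt n\sum_\ell x_\ell^{j+1}$. These terms therefore vanish when the two lists of SNRs agree.

For the remaining terms, the sum over $\ell$ lies in $[0,(b/a)k\,b^j\Lambda^d]$ under both parameters. Put $y_j=\Lambda^2(j+1)^2/2$, which is at most $\Lambda^2D(j+1)$. Since $\sum_{d\ge d_0}y^d/d!\le y^{d_0}e^y$, these terms contribute at most
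$$CN^2\sum_{j\le D}(eb^2)^j(1-\rho)^{-j-1}y_j^{d_0}e^{y_j}\le CN^2\Lambda^{2d_0}.$$
The last step holds because $eb^2<1$ is fixed, while $\rho$ and $\Lambda^2D$ tend to zero. □

### 6.II Finalization

*Proof of theorem 3.3.* **(claim #1)** Apply proposition 3.10, with $\sigma=1$, to the polynomial of proposition 3.12. Appendix A turns this estimator into an algorithm.

**(claim #2)** Choose $J\asymp\log n$ with $(eb^2)^{J/2}\le N^{-3}$. Take $M$, $(x_\ell)$ and $\nu$ from lemma 5.2. For $\tau\in[0,1]$, define $\theta$ and $\theta'$ by
$$k_\ell=\frac k2\Big(|\nu_\ell|+\frac{2-\|\nu\|_1}M\Big),\qquad k'_\ell=k_\ell+\frac{\tau k\nu_\ell}2,\qquad\lambda_\ell=\frac{x_\ell\sqrt n}{k_\ell},\qquad\lambda'_\ell=\frac{x_\ell\sqrt n}{k'_\ell}.$$
Then $|\theta|=k$ and $|\theta'|=k+\tau k\Phi(N)/4$.

All block sizes are at least $k/(2M)$. So all strengths are at most $\Lambda=2bM/N=O(\log^2n/N)$, which is below $1$. Since $\Phi(N)\to0$, both parameters lie in $\Theta$. They have the same SNRs, and assumption 3.1 gives $\Lambda^2D\to0$. Corollary 6.2 applies with $d_0=2$, and its remainder $CN^2\Lambda^4$ is $o(1)$.

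For the trees, $\mu_j(\theta')-\mu_j(\theta)=\frac{\tau k}2\sum_\ell\nu_\ell x_\ell^j$. By lemma 5.2, the terms $j\le J$ contribute at most
$$\tfrac14\tau^2(1-\rho)^{-J-1}\le\tfrac12\tau^2.$$
The terms $j>J$ contribute at most
$$N^2\sum_{j>J}(eb^2)^j(1-\rho)^{-j-1}\le CN^2(eb^2)^{J/2}=o(1).$$
Thus $\mathrm{Adv}^2\le\exp(\tau^2/2+o(1))$. Take $\tau=4\zeta/(k\Phi(N))$ and recall that $\Phi(N)\asymp\psi$.

**(claim #3)** Take $\tau=1$ above. The advantage is bounded and $|\theta'|-|\theta|\asymp k\psi$, so lemma 2.1 concludes. □

### 6.III Adaptation for weak signals

*Proof of theorem 3.5.* The hypotheses imply $\sigma\to0$. Put
$$\Xi=\mathrm{Ch}_J\Big(\frac{b+a}{b-a}\Big),\qquad f(w)=\frac1\Xi\,\mathrm{Ch}_J\Big(\frac{a+b-2w}{b-a}\Big).$$

**(upper bound)** Proposition 3.10, applied to $f(w/\sigma)$, gives risk at most $1/\Xi+C/(N\sigma^J)$. This tends to $1/\Xi$.

**(lower bound)** There are points $a=y_0<\dots<y_J=b$ with $f(y_i)=(-1)^i/\Xi$. Let $\nu_i=\prod_{i'\ne i}y_{i'}/(y_{i'}-y_i)$ be the Lagrange weights for evaluation at $0$. The sign of $\nu_i$ is $(-1)^i$. Interpolating $f$, the constant $1$ and the monomials gives
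$$\sum_i|\nu_i|=\Xi,\qquad\sum_i\nu_i=1,\qquad\sum_i\nu_iy_i^j=0\quad(1\le j\le J).$$
Let block $i$ have size $2k|\nu_i|/(\Xi-1)$ and SNR $\sigma y_i$. Form $\theta$ from the odd blocks and $\theta'$ from the even blocks. Then
$$|\theta|=k,\qquad|\theta'|=k\,\frac{\Xi+1}{\Xi-1}\le\frac ba\,k,$$
where we used $\Xi\ge(b+a)/(b-a)$.

All strengths are at most $\Lambda=C\sigma/N$, and the moments $\mu_1,\dots,\mu_J$ agree. Corollary 6.2 with $d_0=1$ gives
$$\log\mathrm{Adv}^2\le CN^2\sigma^{2J+2}+C\sigma^2\to0.$$
By lemma 2.1, the risk is at least $(|\theta'|-|\theta|)/(|\theta'|+|\theta|)-o(1)=1/\Xi-o(1)$. □

### 6.IV Final remarks and extensions

Both numerical constants in theorem 3.3 come from Cayley's formula. The growth $e^j$ of $t_j$ fixes the radius $e^{-1/2}$, and the correction $j^{-5/2}$ fixes the power $5/4$. The recovery threshold therefore shapes the rate even when all blocks are well below it.

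We leave three questions open. The first is the leading constant in theorem 3.3. The second is the rate when the number of blocks is bounded, since the hard pairs of that theorem use order $\log^2n$ blocks. The third is the rate when $b\ge e^{-1/2}$, where one would try to remove the recoverable blocks before counting the rest.

## A Computing the estimator

**COEFFICIENTS** The polynomial $f$ does not depend on $Y$. One may obtain it by minimizing $\max_\ell|f(x_\ell)|+\|f\|_*/N$ subject to $f(0)=1$, on the grid of lemma 5.2 with $J=\lceil C\log N\rceil$. This is a convex program in $O(\log n)$ variables. Any solution within a constant factor of the optimum suffices.

**TREE COUNTS** Fix $j\le J$. Give each vertex $i$ an independent uniform color $\kappa_i\in[j+1]$. Let $X$ be the sum of $Y^T$ over the trees with $j$ edges whose vertices have distinct colors. A given tree has this property with probability $\pi_j=(j+1)!/(j+1)^{j+1}\ge e^{-j-1}$.

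For a set of colors $I\ni\kappa_i$, let $X(i,I)$ be the sum of $Y^T$ over the trees that contain $i$ and have exactly one vertex of each color in $I$, and no other vertex. Set $X(i,\{\kappa_i\})=1$. For larger $I$, let $s$ be the least color in $I\setminus\{\kappa_i\}$. Detaching the branch at $i$ that contains color $s$ gives
$$X(i,I)=\sum_{I':\ s\in I'\subseteq I\setminus\{\kappa_i\}}X(i,I\setminus I')\sum_{i':\ \kappa_{i'}\in I'}Y_{ii'}\,X(i',I').$$
Hence $X=\sum_{i:\kappa_i=1}X(i,[j+1])$ can be computed in $O(3^jn^2)=n^{O(1)}$ operations.

Let $\hat S_j$ be the average of $n^{1+j/2}X/(n_j\pi_j)$ over $L$ independent colorings. Then $\mathbb E[\hat S_j\mid Y]=S_j$. All moments $\mathbb E[Y^TY^{T'}]$ are nonnegative, so discarding trees can only lower the second moment. Using equation 4.3,
$$\mathbb E(\hat S_j-S_j)^2\le\frac{\mathbb ES_j^2}{L\pi_j^2}\le\frac{Ce^{2j}n^2}{L}.$$
Moreover, $|f_j|\le\sqrt{t_j}\,\|f\|_*=n^{O(1)}$. So for a suitable $L=n^{O(1)}$, replacing each $S_j$ by $\hat S_j$ changes $\hat k_f$ by at most $1$ in $L^2$. The risk increases by at most $1/k\le\psi$. □

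## B The unconstrained estimator

*Proof of proposition 3.6.* Let $\mathcal S_\ell=\{i:z_i=\ell\}$, let $\mathcal S=\bigcup_{\ell\ge1}\mathcal S_\ell$, and put $m=2bk/a$. Let $\hat{\mathcal S}$ maximize
$$\Psi(A)=\sum_{\{i,i'\}\subseteq A}Y_{ii'}-\frac{a\sqrt n}8|A|$$
over all $A\subseteq[n]$ with $|A|\le m$.

Since $\lambda_\ell\le1$, every $k_\ell$ is at least $a\sqrt n$. By Chernoff's bound and a union bound, with probability at least $1-e^{-c\sqrt n}$ we have $|\mathcal S|\le m$ and $|\mathcal S_\ell|-1\ge k_\ell/2$ for all $\ell$. Condition on such labels.

For a competitor $A$ with $|A\triangle\mathcal S|=d\ge1$,
$$\mathbb E[\Psi(\mathcal S)-\Psi(A)\mid z]\ge\frac12\sum_{i\in\mathcal S\setminus A}\frac{\lambda_{z_i}k_{z_i}}2-\frac{a\sqrt n}8\big(|\mathcal S\setminus A|-|A\setminus\mathcal S|\big)\ge\frac{da\sqrt n}8.$$
The difference $\Psi(\mathcal S)-\Psi(A)$ involves at most $dm$ independent signs. By Hoeffding's inequality, it is nonpositive with probability at most
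$$\exp\big(-da^2n/(128m)\big)\le\exp(-cdn^\epsilon).$$
There are at most $n^d$ such competitors. Summing over $d$ shows that $\hat{\mathcal S}=\mathcal S$ outside an event of probability at most $e^{-n^c}$.

Finally, $|\mathcal S|$ is binomial with mean $|\theta|$ and variance at most $|\theta|$. The estimator $|\hat{\mathcal S}|$ therefore has risk at most $k^{-1/2}+ne^{-n^c/2}\le2/\sqrt k$. □
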